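\documentclass[twoside]{article}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[utf8]{inputenc}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\qed}{\hfill$\blacksquare$\medskip}
\newenvironment{proof}{\noindent{\sc Proof.}}{\qed}
\DeclareMathOperator*{\avg}{avg}
\def\RR{{\mathbb R}}
\def\XX{{\mathbb X}}
\def\YY{{\mathbb Y}}
\def\MM{{\mathbb M}}
\def\BB{{\mathbb B}}
\def\EE{{\mathbb E}}
\def\N{{\mathcal N}}
\def\cS{{\mathcal S}}
\def\fX{{\mathfrak X}}
\def\ls{\lesssim}
\def\gs{\gtrsim}
\def\be{\begin{equation}}
\def\ee{\end{equation}}

\title{Learning on Unknown Manifolds from Distances Alone:\\ The Exact Order of Saturation}
\author{Claude}
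\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Mason, Mhaskar, and Guo (arXiv:2110.01670) conjectured that a direct kernel method for approximation on an unknown manifold continues to work when the Euclidean distance is replaced by the geodesic distance of a known ambient manifold. We prove this for every order of smoothness. We then determine how much smoothness any method based on distances can exploit when the distance comes from a general norm.

Let the data lie on an unknown, smooth, $q$-dimensional submanifold of a Banach space whose norm is of class $C^\kappa$. Given $M$ noisy labels and polynomially many unlabeled points, the minimax squared error for a function of smoothness $s$ is of order $M^{-2s_*/(2s_*+q)}$, where $s_*=\min(s,2\kappa+1)$. In particular, three derivatives can be used in every normed space. In general no more than three can be used, for instance in $\ell^\infty$ or on an infinite dimensional Grassmann manifold with the gap metric. The reason is a sharp rigidity theorem: the chord lengths of a submanifold determine its smooth structure exactly to order $2\kappa+1$.
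\end{abstract}

\section{Introduction}\label{sec:intro}

Nearest neighbor rules, radial kernel machines, graph Laplacians, and multidimensional scaling all see the data only through its pairwise distances. This makes them applicable to subspaces, matrices, and probability distributions, where the choice of a distance is the main way to bring in domain knowledge. It is natural to ask what this choice does to the attainable accuracy.

Suppose that we observe $\{(y_j,f(y_j)+\epsilon_j)\}_{j=1}^M$, where the $y_j$ are sampled from an unknown $q$-dimensional manifold $\XX$, the $\epsilon_j$ are noise, and $f$ has $s$ derivatives. If coordinates on $\XX$ were available, the optimal squared error would be $M^{-2s/(2s+q)}$ \cite{stone}. For $\XX$ in a Euclidean space, Mhaskar \cite{mhaskar} introduced an approximation that needs no coordinates and no training:
\be\label{eq:direct}
x\mapsto \frac1M\sum_{j=1}^M (f(y_j)+\epsilon_j)\,\widetilde\Phi_{N,q}(\rho(x,y_j)).
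\ee
Here $\rho$ is the Euclidean distance and $\widetilde\Phi_{N,q}$ is a localized Hermite kernel. Mason, Mhaskar, and Guo \cite{mmg} considered radar and video data that lie on an unknown submanifold of a Grassmann manifold. They conjectured that $\rho$ may be taken to be the geodesic distance of such a known ambient manifold, and left the approximation theory open. Their experiments go further. One of their kernels uses a sum of two Frobenius norms, which is not a Riemannian distance, and one of their baselines uses the earth mover's distance.

This raises a question about distances rather than about any one kernel. \emph{If only the pairwise distances are available, how many derivatives of $f$ can be exploited?} The Lipschitz condition is a metric notion, so one derivative can always be used. Higher derivatives refer to the smooth structure of $\XX$, which the distances may or may not reveal. The answer turns out to be finite and explicit. Our contributions are the following.
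\begin{itemize}
\item For the geodesic distance of any ambient Riemannian manifold, the sum \eqref{eq:direct} attains the optimal rate for every $s$. This proves the conjecture in \cite{mmg}.
\item For submanifolds of normed spaces with $C^\kappa$ norms, the optimal rate of distance based learning saturates exactly at $s=2\kappa+1$, both for noisy and for exact labels. Every norm has $\kappa=1$, so order three is always attainable, with constants independent of the ambient space. The upper bound uses unlabeled points when $q$ is large. The lower bound holds with any number of them.
\item An approximate isometry between two such submanifolds is, in coordinates, locally polynomial to order $2\kappa+1$, and this order is sharp. Classical results on isometries give the order $\kappa+1$, for exact isometries only.
\end{itemize}

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:background} gives the definitions and the main idea. The theorems are stated in Section~\ref{sec:main}, applied to some common distances in Section~\ref{sec:examples}, and proved in Section~\ref{sec:proofs}.

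\section{Related Works}\label{sec:related}

For submanifolds of a Euclidean space, Bickel and Li \cite{bickelli} showed that local polynomial regression in the ambient coordinates attains the intrinsic rate. The undilated kernel in \eqref{eq:direct} was analyzed for $s<2$ in \cite{mhaskar}; larger $s$ is treated there after a dilation that depends on $s$. A spherical version appears in \cite{odowd}. It is by now known that curvature does not prevent high order approximation by signed kernels of the Euclidean distance. See \cite{berenfeld,divol} for density estimation, \cite{tang,lei} for Gaussian kernels, and \cite{rosa} for random geometric graphs. Our Theorem~\ref{theo:geodesic} belongs to this circle of ideas, and its proof is short. Unknown submanifolds of Riemannian manifolds also occur in \cite{mcpherson}, where the goal is to compute Fr\'echet means.

Much less is known for other distances. The regression rates in general metric spaces that we are aware of stop at Lipschitz smoothness \cite{kpotufe,gottlieb}. Xu and Singer \cite{xusinger} give conditions on a metric under which graph Laplacians converge; these hold when the squared distance is smooth near the diagonal. The closest work to ours is that of Kileel, Moscovich, Zelesko, and Singer \cite{kileel}. They find the limit of the graph Laplacian for an arbitrary norm, and show that it has first order terms whose coefficients may be discontinuous. This suggests that nonsmooth norms obstruct high order approximation. It does not say whether the obstruction applies to all algorithms, or at which order it occurs.

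On the geometric side, Matveev and Troyanov \cite{matveev} proved that an isometry between Finsler metrics of class $C^\kappa$ is of class $C^{\kappa+1}$, and that this is optimal for such metrics. A $C^\kappa$ norm induces such a metric on a smooth submanifold. We show that the lengths of chords carry $\kappa$ more derivatives than their theorem extracts from the lengths of curves.

Our proofs borrow several standard devices: the Mazur--Ulam theorem \cite{mazurulam}, Campanato's iteration \cite{campanato} combined with compactness as in \cite{simon}, Korn type inequalities in the spirit of \cite{smith}, Whitney's treatment of even functions \cite{whitney}, Hestenes' reflection \cite{hestenes}, and Assouad's method \cite{tsybakov}.

\section{Technical Background}\label{sec:background}

We write $|\cdot|$ for Euclidean norms, $B_r$ for the closed ball of radius $r$ about $0$ in $\RR^q$, and $\BB(x,r)$ for a closed ball in $(\XX,\rho)$. The space $C^s$ consists of functions whose derivatives of order $\lceil s\rceil-1$ are H\"older continuous with exponent $s-\lceil s\rceil+1$. A set is $\eta$-dense in $\XX$ if every point of $\XX$ is within $\eta$ of it.

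\subsection{The Localized Hermite Kernel}

Let $H:[0,\infty)\to[0,1]$ be a $C^\infty$ function equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Let $\mathsf h_{\mathbf j}$, $\mathbf j\in\mathbb Z_+^q$, be the orthonormal Hermite functions on $\RR^q$. The kernel of \cite{mhaskar,mmg} is given by
$$
\widetilde\Phi_{N,q}(|u|)=\sum_{\mathbf j}H\big(\sqrt{|\mathbf j|_1}/N\big)\,\mathsf h_{\mathbf j}(0)\,\mathsf h_{\mathbf j}(u),\qquad u\in\RR^q,
$$
the right side being radial by Mehler's formula. By orthogonality, every polynomial $p$ of degree at most $N^2/4$ satisfies
\be\label{eq:reproduce}
\int_{\RR^q}\widetilde\Phi_{N,q}(|u|)\,p(u)e^{-|u|^2/2}\,du=p(0).
\ee
We also need \cite[Corollary~6.1]{mhaskar}: for every $S>q$,
\be\label{eq:localized}
|\widetilde\Phi_{N,q}(t)|\le C(S,q,H)\,N^q\max(1,Nt)^{-S},\qquad t\ge0,\ N\ge1.
\ee

\subsection{Submanifolds of Normed Spaces}

Fix $\kappa\ge1$, $s>0$, and $\Lambda\ge1$. Throughout,
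$$
\beta=2\kappa+1,\qquad s_*=\min(s,\beta),\qquad k=\text{the least odd integer greater than }\beta .
$$
We also fix an integer $K\ge k$, which may be as large as we please.

\begin{definition}\label{def:norm}
A norm is \textbf{$\kappa$-smooth} with constant $\Lambda$ if for every unit vector $z$ there are $j$-linear forms $p_j$, $1\le j<\kappa$, of norm at most $\Lambda$, such that
$$
\Big|\,\|z+v\|-1-\sum_{1\le j<\kappa}p_j(v,\dots,v)\Big|\le\Lambda\|v\|^\kappa,\qquad \|v\|\le1/2 .
$$
\end{definition}

By the triangle inequality, every norm is $1$-smooth. A norm with uniform $C^\kappa$ bounds near its unit sphere is $\kappa$-smooth by Taylor's formula.

\begin{definition}\label{def:class}
The class $\fX$ consists of compact subsets $\XX$ of real Banach spaces whose norms are $\kappa$-smooth with constant $\Lambda$, with the distance $\rho(x,y)=\|x-y\|$, and with a $C^K$ chart $\phi_x:B_1\to\XX$ for each $x\in\XX$. We require that $\phi_x(0)=x$, $\phi_x(B_1)\supset\BB(x,1/\Lambda)$, and
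$$
\|D^j\phi_x\|\le\Lambda\quad(1\le j\le K),\qquad \|\phi_x(a)-\phi_x(b)\|\ge|a-b|/\Lambda\quad(a,b\in B_1).
$$
We write $f\in W_s(\XX)$ if $\|f\circ\phi_x\|_{C^s(B_1)}\le\Lambda$ for all $x$. A probability measure $\nu$ on $\XX$ is \textbf{regular} if $\nu(\BB(x,r))\ge r^q/\Lambda$ for all $x\in\XX$ and $0<r\le1$.
\end{definition}

Every compact smooth $q$-dimensional submanifold without boundary of a space with a $\kappa$-smooth norm belongs to $\fX$ once $\Lambda$ is large enough.

\medskip
\noindent\textbf{Constant convention.} \textit{We write $A\ls B$ if $A\le cB$ with $c$ depending only on $q,\kappa,s,K,\Lambda$ and on parameters declared fixed, and $A\sim B$ if $A\ls B\ls A$. The $O$-notation has the same meaning. Except in Theorem~\ref{theo:geodesic}, constants do not depend on the ambient space or its dimension.}

\subsection{What Chords Reveal}

For a smooth map $\varphi$ into a Banach space, put $\rho_\varphi(a,b)=\|\varphi(a)-\varphi(b)\|$. In a chord centered at $m$, the even terms of the Taylor expansion cancel:
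$$
\rho_\varphi(m+tu,m-tu)=2t\,\|a_0+t^2a_1+t^4a_2+\cdots\|,\qquad t>0.
$$
The norm is evaluated along a curve parametrized by $t^2$. Each derivative of the norm is therefore worth two powers of $t$. For example, with any norm and in any smooth chart,
$$
\rho_\varphi(a+3d,a)-3\rho_\varphi(a+2d,a+d)=O(|d|^3).
$$
Relations of this kind are tests that a parametrization must pass. We will show that any two parametrizations passing them are compatible to order $\beta$, and that the distances contain no further information.

\section{Theoretical Results}\label{sec:main}

The labels are $F_j=f(y_j)+\epsilon_j$, $1\le j\le M$, where the $\epsilon_j$ are independent standard normal variables, independent of the points. We begin with the conjecture in \cite{mmg}.

\begin{theorem}\label{theo:geodesic}
Let $\YY$ be a connected $C^\infty$ Riemannian manifold with geodesic distance $\rho$. Let $\XX\subset\YY$ be a compact $q$-dimensional $C^\infty$ submanifold without boundary, with volume measure $\mu^*$. For every $s>0$, $g\in C^s(\XX)$, and $N\ge1$,
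\be\label{eq:geodesic}
\max_{x\in\XX}\Big|g(x)-\int_\XX\widetilde\Phi_{N,q}(\rho(x,y))g(y)\,d\mu^*(y)\Big|\ls N^{-s}\|g\|_{C^s}.
\ee
Let $y_1,\dots,y_M$ be independent with density $f_0\ge\mathfrak m>0$, and let $f,f_0\in C^s(\XX)$. Denote the sum \eqref{eq:direct} by $U(x)$, and the same sum with all labels replaced by $1$ by $U_0(x)$. If $N=M^{1/(2s+q)}$, then
$$
\max_{x\in\XX}\EE\Big|\frac{U(x)}{\max(U_0(x),\mathfrak m)}-f(x)\Big|^2\ls M^{-2s/(2s+q)}.
$$
Here the constants may depend on $\XX,\YY,H,s$, and in the second estimate on $\mathfrak m$ and the $C^s$ norms of $f,f_0$.
\end{theorem}

We turn to general norms. Let $y_0,\dots,y_{n-1}$ be independent with law $\nu$, where $n>M$. The point $y_0$ is the test point, $y_1,\dots,y_M$ are labeled, and the others are unlabeled. A \textbf{distance based rule} is any Borel function $\hat f$ of the matrix $[\rho(y_i,y_j)]_{i,j=0}^{n-1}$ and the labels. Define
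$$
\mathcal R(M,n)=\inf_{\hat f}\ \sup\ \EE|\hat f-f(y_0)|^2,
$$
where the supremum is over $\XX\in\fX$, regular $\nu$, and $f\in W_s(\XX)$. Our main theorem is the following.

\begin{theorem}\label{theo:minimax}
Let $\Lambda$ be sufficiently large in terms of $q,\kappa,s,K$, and let $s_*=\min(s,2\kappa+1)$. For all $n>M\ge2$,
\be\label{eq:minimax}
M^{-2s_*/(2s_*+q)}\ls\mathcal R(M,n)\ls M^{-2s_*/(2s_*+q)}+\Big(\frac{\log n}{n}\Big)^{2/q}.
\ee
In particular, $\mathcal R(M,n)\sim M^{-2s_*/(2s_*+q)}$ whenever $n/\log n\ge M^{qs_*/(2s_*+q)}$.
\end{theorem}

\begin{rem}{\rm
The upper bound holds for every $\Lambda$. No unlabeled points are needed if $s_*(q-2)<q$, and $n\ge M^{s_*}$ always suffices. For arbitrary norms and $s\ge3$, the rate is $M^{-6/(6+q)}$, however smooth $f$ and $\XX$ may be.}
\end{rem}

\begin{rem}{\rm
For $s\ge\beta$, the lower bound uses a single $C^\infty$ manifold in a space $\RR^Q$, with $Q$ depending only on $q$, and a single linear function $f$. If $q\ge2$, it also uses a single smooth sampling measure. Only the norm varies. Thus the loss comes entirely from replacing the points by their distances. For $q\ge 2$, no choice of kernel can extend Theorem~\ref{theo:geodesic} uniformly to general norms, even when the density is smooth.}
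\end{rem}

The same order governs approximation from few, arbitrarily placed, exact values. This is the small data setting that motivated \cite{mmg}.

\begin{theorem}\label{theo:exact}
{\rm (a)} Let $0<\eta\le h\le1$. There is a distance based rule with the following property. If $\XX\in\fX$, $f\in W_s(\XX)$, the labels are exact, the labeled points are $h$-dense, and all the points together are $\eta$-dense, then $|\hat f-f(y_0)|\ls h^{s_*}+\eta$.

{\rm (b)} Let $\Lambda$ be sufficiently large. For every $M$ there is a metric space $Z$ such that, for any $M$ points of $Z$, there are two isometric copies $\XX_1,\XX_2\in\fX$ of $Z$ and $f_i\in W_s(\XX_i)$ with the following property. Regarded as functions on $Z$, $f_1$ and $f_2$ agree at the $M$ points, but $\|f_1-f_2\|_\infty\gs M^{-s_*/q}$.
\end{theorem}

Both theorems rest on the next two geometric statements.

\begin{theorem}[Rigidity]\label{theo:rigid}
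Let $(\XX,\rho),(\XX',\rho')\in\fX$, possibly in different Banach spaces. Let $0\le\eta\le1/(2\Lambda)$, and let $\Psi:\XX'\to\XX$ be a Borel map with
$$
|\rho(\Psi x,\Psi y)-\rho'(x,y)|\le\eta,\qquad x,y\in\XX'.
$$
Let $\phi'$ be the chart at a point $x'\in\XX'$, and $\phi$ the chart at $\Psi x'$. Then $\psi=\phi^{-1}\circ\Psi\circ\phi'$ is defined on $B_{r_0}$, where $r_0=1/(2\Lambda^2)$. For each $0<r\le r_0$ there is a polynomial map $P$ of degree less than $k$ with
\be\label{eq:rigid}
\sup_{B_r}|\psi-P|\ls r^{2\kappa+1}+\eta .
\ee
\end{theorem}

\begin{theorem}[Flexibility]\label{theo:flex}
Fix $R\ge1$, and define $\Theta:\RR^{q+1}\to\RR^Q$ by $\Theta(x)=(x,\,xx^T,\,|x|^2x)$. There is $c_*>0$ such that, for every $0<h\le1$, there is a norm $\|\cdot\|_0$ on $\RR^Q$ with the following property. Let $\psi:\RR^{q+1}\to\RR^{q+1}$ be $C^\infty$, equal to the identity outside the unit ball, and satisfy
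\be\label{eq:psismall}
|D^j(\psi-\mathrm{id})|\le c_*h^{\beta-j},\qquad 0\le j\le2k+1 .
\ee
Then there is a norm $\|\cdot\|_\psi$ on $\RR^Q$ such that
\be\label{eq:flex}
\|\Theta(x)-\Theta(y)\|_\psi=\|\Theta(\psi x)-\Theta(\psi y)\|_0,\qquad |x|,|y|\le R .
\ee
All these norms are within a factor $2$ of the Euclidean norm, and are $\kappa$-smooth with a constant depending only on $q,\kappa,R$.
\end{theorem}

\begin{rem}{\rm
For $\eta=0$, \eqref{eq:rigid} is the local polynomial condition that describes the H\"older--Zygmund class of order $2\kappa+1$. Theorem~\ref{theo:flex} shows that a bump of width $h$ and height $\sim h^{2\kappa+1}$ can be an exact isometry. Hence the exponent in \eqref{eq:rigid} cannot be increased.}
\end{rem}

\section{Examples}\label{sec:examples}

Identify a subspace with its orthogonal projection. The \emph{geodesic distance} on a Grassmann manifold is covered by Theorem~\ref{theo:geodesic}. The \emph{projection distance} used in \cite{mmg} is a multiple of the Frobenius distance between projections, which is $\kappa$-smooth for every $\kappa$. Neither distance saturates.

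The sum of two Frobenius norms in \cite[Table~1]{mmg}, the nuclear norm, the total variation norm, and the earth mover's norm are $1$-smooth. With any of them, Theorems~\ref{theo:minimax} and~\ref{theo:exact} give order three on smooth submanifolds. The $L^p$ norm, $1\le p<\infty$, is $p$-smooth \cite[Chapter~V]{dgz}, so order $2p+1$ is attainable. We do not claim lower bounds for these particular norms.

For the \emph{gap metric}, which is the operator norm of the difference of the projections, order three is exact.

\begin{cor}\label{cor:gap}
Let $\kappa=1$ and $\Lambda$ be sufficiently large. The lower bounds in Theorems~\ref{theo:minimax} and~\ref{theo:exact} remain valid if the manifolds are required to lie in $\ell^\infty$. They also remain valid if the manifolds are required to lie in the Grassmann manifold of closed subspaces of $\ell^2$, with the gap metric.
\end{cor}

Thus the saturation persists in a known ambient space. For subspace valued data, using the largest principal angle in place of the Euclidean length of the vector of angles changes the optimal rate of learning.

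\section{Proofs}\label{sec:proofs}

\subsection{Geodesic Distances}

\noindent{\sc Proof of Theorem~\ref{theo:geodesic}.}
The function $\rho^2$ is $C^\infty$ near the diagonal. Let $\mathcal E_x$ be the exponential map of $\XX$ at $x$, in an orthonormal frame. The function $S_x(a)=\rho(x,\mathcal E_x(a))^2$ equals $|a|^2+O(|a|^3)$. Hence $S_x(a)=a^TG_x(a)a$, where $G_x(a)=\int_0^1(1-t)D^2S_x(ta)\,dt$ and $G_x(0)=I$. As in the Morse lemma, we take $u=G_x(a)^{1/2}a$ as a new coordinate. By compactness, we obtain $\delta>0$ and parametrizations $\varphi_x:B_\delta\to\BB(x,\delta)$, smooth uniformly in $x$, such that
$$
\rho(x,\varphi_x(u))=|u|,\qquad d\mu^*=J_x(u)\,du,\qquad J_x(0)=1 .
$$

Let $\|g\|_{C^s}=1$. Taylor's formula for $e^{|u|^2/2}g(\varphi_x(u))J_x(u)$ gives a polynomial $p$ of degree less than $s$, with bounded coefficients and $p(0)=g(x)$, such that
$$
g(\varphi_x(u))J_x(u)=p(u)e^{-|u|^2/2}+O(|u|^s),\qquad u\in B_\delta .
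$$
We may assume $N^2\ge4s$. By \eqref{eq:reproduce}, the error in \eqref{eq:geodesic} is at most a constant times
$$
\int_{B_\delta}|\widetilde\Phi_{N,q}(|u|)|\,|u|^s\,du+\sup_{t\ge\delta}|\widetilde\Phi_{N,q}(t)| .
$$
This is $O(N^{-s})$, by \eqref{eq:localized} with $S>q+s$.

The same coordinates and \eqref{eq:localized} give $\int_\XX\widetilde\Phi_{N,q}(\rho(x,y))^2d\mu^*(y)\ls N^q$. Therefore $U(x)$ and $U_0(x)$ estimate $f(x)f_0(x)$ and $f_0(x)$ with bias $O(N^{-s})$ and variance $O(N^q/M)$. The proof is completed by
$$
\Big|\frac U{\max(U_0,\mathfrak m)}-f\Big|\le\frac{|U-ff_0|+|f|\,|U_0-f_0|}{\mathfrak m}.
$$
\qed

\subsection{Rigidity}

We use the notation of Theorem~\ref{theo:rigid}. If $|a|\le r_0$, then $\rho(\Psi\phi'(a),\Psi x')\le\Lambda r_0+\eta\le1/\Lambda$. So $\psi:B_{r_0}\to B_1$ is a well defined Borel map with $\psi(0)=0$. It satisfies
\be\label{eq:almostiso}
|\rho_\phi(\psi a,\psi b)-\rho_{\phi'}(a,b)|\le\eta,
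\ee
and consequently
\be\label{eq:bilip}
\Lambda^{-2}|a-b|-\eta\le|\psi(a)-\psi(b)|\le\Lambda^2|a-b|+\Lambda\eta .
\ee
Put
$$
E_\ell(r)=\min_{\deg P\le\ell}\ \sup_{B_r}|\psi-P| .
$$
We must show that $E_{k-1}(r)\ls r^\beta+\eta$.

For a function $g$ of two variables, define the test
$$
T_{a,d}(g)=\sum_{0\le l<k/2}(-1)^l\binom kl\,g\big(a+(k-l)d,\ a+ld\big).
$$
Since $k$ is odd, if $g(a,b)=w(a)-w(b)$, then $T_{a,d}(g)$ is the forward difference
$$
\Delta_d^kw(a)=\sum_{l=0}^k(-1)^{k-l}\binom klw(a+ld).
$$

\begin{lemma}\label{lem:test}
Fix $A\ge1$. Let $\varphi$ map $B_r$ into a space whose norm is $\kappa$-smooth with constant $\Lambda$. Suppose that $\|D^j\varphi\|\le A$ for $1\le j\le k$, and that $\|D\varphi(m)u\|\ge|u|/A$ for all $m,u$. If $r$ is sufficiently small, then
$$
|T_{a,d}(\rho_\varphi)|\ls r^\beta,\qquad |a|\le r/2,\quad |d|\le r/(2k).
$$
\end{lemma}

\begin{proof}
Let $d\ne0$, $m=a+kd/2$, $u=d/|d|$, and $t_l=(k/2-l)|d|$. Then $T_{a,d}(\rho_\varphi)=\sum_{l<k/2}(-1)^l\binom klg(t_l)$, where
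$$
g(t)=\rho_\varphi(m+tu,m-tu)=2t\,\Big\|\sum_{2i+1<k}t^{2i}a_i\Big\|+O(t^k),\qquad \|a_i\|\le A,\quad \|a_0\|\ge1/A .
$$
By Definition~\ref{def:norm} at $z=a_0/\|a_0\|$, the norm on the right is $p(t^2)+O(t^{2\kappa})$ for a polynomial $p$ of degree less than $\kappa$. Thus $g(t)=p^*(t)+O(t^\beta)$, where $p^*$ is an odd polynomial of degree less than $k$. Since $t_{k-l}=-t_l$ and $k$ is odd,
$$
\sum_{l<k/2}(-1)^l\binom klp^*(t_l)=\frac12\sum_{l=0}^k(-1)^l\binom klp^*(t_l)=0 .
$$
\end{proof}

Linearizing the test yields only one component of $\Delta_d^k\psi$ for each direction $d$. The next lemma shows that this is enough. For a norm $\N$ on $\RR^q$ and a bounded Borel map $w:B_r\to\RR^q$, let
$$
\mathcal D_r(\N,w)=\sup_{|a|\le r/2}\ \avg_{|d|\le r/(2k)}\big|\nabla\N(d)\cdot\Delta_d^kw(a)\big| .
$$
Here $\avg$ is the Lebesgue average. The gradient exists almost everywhere and is homogeneous of degree $0$.

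\begin{lemma}\label{lem:korn}
Fix $A\ge1$, $c>0$, an integer $\ell\ge1$, and $0<\alpha<\ell+1$. There are $\theta\in(0,1/4)$ and $C$ such that, whenever $|v|/A\le\N(v)\le A|v|$ for all $v$, and $w:B_r\to\RR^q$ is bounded and Borel,
$$
\min_{\deg P\le\ell}\ \sup_{B_{\theta r}}|w-P|\le c\,\theta^\alpha\sup_{B_r}|w|+C\,\mathcal D_r(\N,w).
$$
\end{lemma}

\begin{proof}
By scaling we take $r=1$. A polynomial map of degree less than $kq$ that is bounded by $1$ on $B_{1/4}$ is within $O(\theta^{\ell+1})$ of its Taylor polynomial of degree $\ell$ on $B_\theta$. Choose $\theta$ so that this error is at most $c\theta^\alpha/2$.

Suppose that no $C$ works. Then there are $\N_j$ and $w_j$ with $\sup|w_j|=1$ and $\mathcal D_1(\N_j,w_j)\to0$, such that $w_j$ is at distance more than $c\theta^\alpha$ from the polynomials of degree at most $\ell$ on $B_\theta$. Along a subsequence, $\N_j$ converges locally uniformly to a norm $\N$. By convexity, $\nabla\N_j\to\xi:=\nabla\N$ almost everywhere and boundedly. Hence $\mathcal D_1(\N,w_j)\to0$.

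The matrix $G=\avg_{|d|\le1/(2k)}\xi(d)\xi(d)^T$ is positive definite. Indeed, if $\xi\cdot v=0$ almost everywhere, then $\N$ is constant in the direction $v$, so $v=0$. Multiplying $\xi(d)\cdot\Delta_d^kw_j(a)$ by $\xi(d)$ and averaging, we get
$$
Gw_j(a)=\sum_{l=1}^k(-1)^{k-l}\binom kl\avg_{|d|\le1/(2k)}\xi(d)\xi(d)^Tw_j(a+ld)+o(1),
$$
uniformly for $a\in B_{1/2}$. The sum is the convolution of $w_j$ with a fixed integrable matrix function. It is therefore bounded and equicontinuous in $a$. So a subsequence of $w_j$ converges uniformly on $B_{1/2}$ to a continuous map $w$ with $|w|\le1$.

Passing to the limit, and using a countable dense set of points $a$, we find that for almost every $|d|\le1/(4k)$,
$$
\xi(d)\cdot\Delta_d^kw(a)=0\qquad\text{for all }a\in B_{1/4}.
$$
Any mollification $\tilde w$ of $w$ satisfies the same identity on a slightly smaller ball. For almost every $u\in\RR^q$, we may put $d=tu$ for almost every small $t>0$. Dividing by $t^k$ and letting $t\to0$ gives $\xi(u)\cdot\partial_u^k\tilde w=0$ on that ball.

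Since $G$ is positive definite, the tuples $(u_1,\dots,u_q)$ for which $\xi(u_1),\dots,\xi(u_q)$ form a basis have positive measure. For almost every such tuple, the vector $\partial_{u_1}^k\cdots\partial_{u_q}^k\tilde w(a)$ is orthogonal to every $\xi(u_i)$, and so is zero. This vector is a polynomial in $(u_1,\dots,u_q)$, so it vanishes identically. Taking all $u_i$ equal shows that $\tilde w$ is a polynomial of degree less than $kq$. The same then holds for $w$ on $B_{1/4}$. By the choice of $\theta$, this contradicts the choice of $w_j$.
\end{proof}

We call a polynomial map $P$ \textbf{$A$-tame} if its degree is less than $k$, its coefficients are bounded by $A$, and $|DP(0)v|\ge|v|/A$ for all $v$.

\begin{lemma}\label{lem:step}
Fix $A\ge1$, an integer $1\le\ell<k$, and $0<\alpha<\ell+1$. There are $\theta\in(0,1/4)$ and $r_1,C>0$ with the following property. If $r\le r_1$, $P$ is $A$-tame, and $\omega:=\sup_{B_r}|\psi-P|\le r$, then
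$$
E_\ell(\theta r)\le\tfrac14\theta^\alpha E_\ell(r)+C\big(r^\beta+\eta+(r+\omega/r)^{1/2}\omega\big).
$$
\end{lemma}

\begin{proof}
Put $B=DP(0)$, $L=D\phi(0)B$, $\N(v)=\|Lv\|$, and $w=B^{-1}(\psi-P)$. Then $\N(v)\sim|v|$ and $|w|\ls\omega$ on $B_r$. Since $\psi(0)=0$, both $P$ and $\psi$ map $B_r$ into a ball of radius $O(r)$ about $0$.

\emph{Linearization.} Let $a,b\in B_r$ with $a-b=jd$, where $j$ is a positive integer and $\N$ is differentiable at $d$. Set $z_0=\phi(Pa)-\phi(Pb)$ and $z_1=\phi(\psi a)-\phi(\psi b)$. Taylor's formula gives
$$
z_1-z_0=L(w(a)-w(b))+O(r\omega),\qquad z_i=L(a-b)+O(r^2+\omega)\quad(i=0,1).
$$
Choose functionals $z_i^*$ of norm at most $1$ with $z_i^*(z_i)=\|z_i\|$. Then
\be\label{eq:sandwich}
z_0^*(z_1-z_0)\le\|z_1\|-\|z_0\|\le z_1^*(z_1-z_0).
\ee
Each $\zeta=z_i^*\circ L$ satisfies $\zeta\le\N$ everywhere and $\zeta(d)\ge\N(d)-O(r^2+\omega)$. For a coordinate vector $e$ and $\sigma>0$, it follows that
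$$
\pm\sigma\zeta(e)\le\N(d\pm\sigma e)-\N(d)+O(r^2+\omega).
$$
By convexity, we also have $\pm\sigma\nabla\N(d)\cdot e\ge\N(d)-\N(d\mp\sigma e)$. Subtracting, we obtain
$$
|\zeta-\nabla\N(d)|\ls\frac{I_\sigma(d)+r^2+\omega}\sigma,\qquad
I_\sigma(d):=\sum_{i=1}^q\big(\N(d+\sigma e_i)+\N(d-\sigma e_i)-2\N(d)\big).
$$
Now \eqref{eq:sandwich} and \eqref{eq:almostiso} give
\be\label{eq:linearized}
\big|\rho_{\phi'}(a,b)-\rho_{\phi\circ P}(a,b)-\nabla\N(d)\cdot(w(a)-w(b))\big|\ls\eta+r\omega+\omega\,\frac{I_\sigma(d)+r^2+\omega}\sigma .
\ee

\emph{Averaging.} For a Lipschitz function $g$ on $\RR$, the integral of $g(t+\sigma)+g(t-\sigma)-2g(t)$ over any interval telescopes, and is at most $2\,\mathrm{Lip}(g)\sigma^2$. By Fubini's theorem, the average of $I_\sigma$ over $|d|\le r/(2k)$ is $O(\sigma^2/r)$. We choose $\sigma^2=r(r^2+\omega)$.

Every pair of points in the test $T_{a,d}$ differs by a positive integer multiple of $d$, so \eqref{eq:linearized} applies to it. For small $r$, Lemma~\ref{lem:test} applies to both $\phi'$ and $\phi\circ P$. Hence
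\be\label{eq:Dbound}
\mathcal D_r(\N,w)\ls r^\beta+\eta+(r+\omega/r)^{1/2}\omega .
\ee

Let $P^*$ attain $E_\ell(r)$. Since $\Delta_d^k$ annihilates polynomials of degree less than $k$, \eqref{eq:Dbound} also holds for $B^{-1}(\psi-P^*)$. We apply Lemma~\ref{lem:korn} to this map, with $c$ small enough that $c\|B\|\|B^{-1}\|\le1/4$ for all $A$-tame $P$.
\end{proof}

\noindent{\sc Proof of Theorem~\ref{theo:rigid}.}
We use two elementary observations. First, suppose that for some $\theta\in(0,1)$, $\alpha>0$, and $r_2>0$,
\be\label{eq:iteration}
E_\ell(\theta r)\le\tfrac12\theta^\alpha E_\ell(r)+C(r^\alpha+\eta),\qquad 0<r\le r_2 .
\ee
Since $E_\ell$ is nondecreasing and at most $1$, induction along $r=\theta^jr_2$ gives $E_\ell(r)\ls r^\alpha+\eta$ for all $r\le r_0$.

Second, let $P$ have degree less than $k$ and coefficients bounded by $A'$. Suppose that $\sup_{B_r}|\psi-P|\le\delta r$, $\eta\le\delta r$, and $r\le\delta$. If $\delta$ is small in terms of $A'$ and $\Lambda$, then \eqref{eq:bilip} shows that $|DP(0)v|\ge|v|/(2\Lambda^2)$, so that $P$ is tame. If $P$ is affine, the bound on its coefficients follows from \eqref{eq:bilip} as well.

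\emph{Step 1.} For each $\delta>0$ there is $t_\delta\in(0,\delta)$ such that $E_1(r)\le\delta r$ whenever $r\le t_\delta$ and $\eta\le t_\delta r$.

Otherwise there is a sequence of counterexamples $(\phi_j,\phi_j',\psi_j,r_j,\eta_j)$ with $r_j\to0$ and $\eta_j/r_j\to0$. By \eqref{eq:bilip} and a diagonal argument, a subsequence of the maps $\psi_j(r_j\,\cdot)/r_j$ converges locally uniformly on $\RR^q$. We may assume that the norms $\|D\phi_j(0)\cdot\|$ and $\|D\phi'_j(0)\cdot\|$ converge too. By \eqref{eq:almostiso}, the limit map is an isometric embedding between two normed spaces of dimension $q$. Its image is closed, and is open by invariance of domain, so it is onto. The Mazur--Ulam theorem states that a surjective isometry of real normed spaces is affine. This contradicts $E_1(r_j)>\delta r_j$.

\emph{Step 2.} We have $E_1(r)\ls r^{3/2}+\eta$.

Let $\delta$ be small and $r\le\min(t_\delta,r_1)$. If $\eta\le t_\delta r$, the best affine approximant on $B_r$ is $A$-tame, with $A$ depending only on $q$ and $\Lambda$, and $\omega=E_1(r)\le\delta r$. We apply Lemma~\ref{lem:step} with $\ell=1$ and $\alpha=3/2$, and fix $\delta$ so that $C(2\delta)^{1/2}\le\theta^{3/2}/4$. This gives \eqref{eq:iteration}. If $\eta>t_\delta r$, then $\sup_{B_r}|\psi|\ls\eta$ by \eqref{eq:bilip}, and \eqref{eq:iteration} holds trivially.

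\emph{Step 3.} Suppose that $E_{k-1}(r)\ls r^\alpha+\eta$, where $3/2\le\alpha<\beta$ and $\alpha$ is not an integer. Then the same bound holds with any exponent $\alpha'\le\min(\alpha+1/4,\beta)$ in place of $\alpha$.

It suffices to verify \eqref{eq:iteration} with $\ell=k-1$ and exponent $\alpha'$. This is trivial if $r^\alpha\le\eta$, so let $r^\alpha>\eta$. Let $P_j$ attain $E_{k-1}(2^jr)$, for those $j\ge0$ with $2^jr\le r_0$. The coefficients of degree $i$ of $P_j-P_{j+1}$ are $O((2^jr)^{\alpha-i})$, and the last $P_j$ has bounded coefficients. Summing, we see that the coefficients of degree $i$ of $P_0$ are $O(1)$ for $i<\alpha$, and $O(r^{\alpha-i})$ for $i>\alpha$.

Let $P$ be the part of $P_0$ of degree less than $\alpha$. It has bounded coefficients, and $\omega=\sup_{B_r}|\psi-P|\ls r^\alpha$. For small $r$ it is tame, by the second observation. Also $(r+\omega/r)^{1/2}\omega\ls r^{\alpha+1/4}$. Since $\alpha'<k$, Lemma~\ref{lem:step} gives \eqref{eq:iteration}.

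Starting from Step~2, finitely many applications of Step~3, with nonintegral intermediate exponents, reach the exponent $\beta$.
\qed

\subsection{Flexibility}

The idea is that a chord of $\Theta$ determines the midpoint, direction, and squared length of the segment from which it comes. A change in the length of that chord can then be absorbed into the norm. The difficulty is to keep the norm convex.

\medskip
\noindent{\sc Proof of Theorem~\ref{theo:flex}.}
\emph{Step 1: coordinates on chords.} For a smooth map $V$ on $\RR^{q+1}$, a unit vector $u$, and $\tau=t^2\ge0$, write
$$
[V](m,u,\tau)=\frac{V(m+tu)-V(m-tu)}{2t}=\frac12\int_{-1}^1DV(m+\vartheta tu)u\,d\vartheta .
$$
A direct computation gives
$$
[\Theta]=\big(u,\ mu^T+um^T,\ (|m|^2+\tau)u+2(m\cdot u)m\big).
$$
For $z=(z_1,z_2,z_3)\in\RR^Q$ with $z_1\ne0$, define
$$
u(z)=\frac{z_1}{|z_1|},\qquad m(z)=\frac{z_2u-\frac12(u^Tz_2u)u}{|z_1|},\qquad \tau(z)=\frac{z_3\cdot u}{|z_1|}-|m|^2-2(m\cdot u)^2 .
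$$
These functions are smooth and homogeneous of degree $0$. The function $u$ is odd, and $m,\tau$ are even. On the chord $z=\Theta(m+tu)-\Theta(m-tu)$ with $t>0$, they return $u$, $m$, and $t^2$, and $|z_1|=2t$.

There is $c_0>0$ such that all chords in \eqref{eq:flex} satisfy $|z_1|\ge4c_0|z|$. Fix smooth even cutoff functions $\chi,\chi_1$, homogeneous of degree $0$, as follows. The function $\chi$ is $0$ where $|z_1|/|z|\le c_0$ and $1$ where $|z_1|/|z|\ge2c_0$. The function $\chi_1$ is $0$ where $|z_1|/|z|\le3c_0$ and $1$ where $|z_1|/|z|\ge4c_0$. Put $\hat\tau=\chi\tau$, which is smooth on $\RR^Q\setminus\{0\}$.

All estimates below are on a fixed shell around the unit sphere. Cover the part of the shell where $|z_1|\ge2c_0|z|$ by finitely many patches, on each of which some $|u_i|$ is bounded below. There we use the coordinates $(\tau,\sigma)$, where $\sigma$ lists the Cartesian coordinates other than $(z_3)_i$. Note that $m$ and $u$ depend only on $\sigma$.

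\emph{Step 2: a norm with a reserve of convexity.} Let $\lambda=\lambda(\tau)=(h^4+\tau^2)^{1/4}\ge h$, and define $\Gamma$ by
$$
\Gamma''=h^{\beta-2}\lambda^{-3},\qquad \Gamma(0)=\Gamma'(0)=0 .
$$
Since $\int_\RR\lambda^{-3}d\tau\sim1/h$, we have, for bounded $\tau$,
\be\label{eq:Gamma}
|\Gamma|+|\Gamma'|\ls h^{\beta-3}\le1,\qquad |\Gamma^{(j)}|\ls h^{\beta-2}\lambda^{1-2j}\le\lambda^{2-2j}\quad(j\ge2).
\ee
Set $\|z\|_0=|z|\big(1+c_1\Gamma(\hat\tau(z))\big)$, with $c_1>0$ small and independent of $h$. For $|z|=1$ and $e\perp z$, \eqref{eq:Gamma} gives
\be\label{eq:reserve}
\partial_e^2\|z\|_0\ge\tfrac12|e|^2+c_1\Gamma''(\hat\tau)(\partial_e\hat\tau)^2 .
\ee

\emph{Step 3: the perturbation.} Let $\varepsilon=c_*h^\beta$ and $V=\Theta\circ\psi-\Theta$. By \eqref{eq:psismall}, $|D^jV|\ls\varepsilon h^{-j}$ for $j\le2k+1$. For a positive weight $W$, write $g\in\cS(W)$ if
$$
|\partial_\tau^i\partial_\sigma^\mu g|\ls W\,(h\lambda)^{-i}h^{-|\mu|},\qquad i+|\mu|\le k,
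$$
with constants independent of $h$ and of small $c_*$. Fixed smooth functions belong to $\cS(1)$, and $\cS(W)\cS(1)\subset\cS(W)$.

We claim that $[V]\in\cS(\varepsilon/\lambda)$ for $\tau\ge0$. If $\tau\ge h^2$, then $\lambda\sim t\ge h$. The claim then follows from the first formula for $[V]$ and $\partial_\tau=(2t)^{-1}\partial_t$. If $\tau\le h^2$, then $\lambda\sim h$, and we use the second formula. It exhibits $[V]$ as an even function of $t$, whose derivatives $\partial_t^j\partial_\sigma^\mu$ are $O(\varepsilon h^{-1-j-|\mu|})$. For an even function $g$,
$$
(2t)^{-1}g'(t)=\frac12\int_0^1g''(\vartheta t)\,d\vartheta .
$$
By iteration, $i$ derivatives in $\tau$ are controlled by $2i$ derivatives in $t$. This proves the claim.

Extend $[V]$ to $\tau<0$ as $\sum_{j=1}^{k+1}b_j[V](m,u,-\tau/j)$, where $\sum_jb_j(-1/j)^i=1$ for $0\le i\le k$. The extension is $C^k$, is odd in $u$, and still belongs to $\cS(\varepsilon/\lambda)$. Define
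$$
Y(z)=|z_1|\,\chi_1(z)\,[V](m(z),u(z),\tau(z)),\qquad \|z\|_\psi=\|z+Y(z)\|_0 .
$$
The map $Y$ is odd and homogeneous of degree $1$, and $|Y(z)|\ls c_*|z|$. For $z=\Theta(x)-\Theta(y)$ we have $Y(z)=V(x)-V(y)$. This proves \eqref{eq:flex}.

Next we show that
\be\label{eq:Omega}
\Omega(z):=\|z\|_\psi-\|z\|_0=\int_0^1(\nabla\|\cdot\|_0)(z+\vartheta Y(z))\cdot Y(z)\,d\vartheta\quad\text{belongs to }\cS(\varepsilon/\lambda).
\ee
We need only consider the support of $\chi_1$. For small $c_*$, we have $\hat\tau=\tau$ at all the points $z+\vartheta Y(z)$ concerned. Since $Y\in\cS(\varepsilon/\lambda)$, it suffices to show that the gradient in \eqref{eq:Omega} belongs to $\cS(1)$. This gradient is a combination of $1$, $\Gamma(\tau+\delta)$, and $\Gamma'(\tau+\delta)$, where $\delta=\tau(z+\vartheta Y)-\tau(z)$. The coefficients are fixed smooth functions of $z+\vartheta Y$, and so belong to $\cS(1)$.

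By the fundamental theorem of calculus, $\delta\in\cS(\varepsilon/\lambda)$. Since $\beta\ge3$, we have $\varepsilon/\lambda\le c_*h\lambda\le c_*\lambda^2$. Hence $\lambda(\tau+\delta)\sim\lambda(\tau)$, and
$$
|\partial_\tau^i\partial_\sigma^\mu(\tau+\delta)|\ls h\lambda\,(h\lambda)^{-i}h^{-|\mu|},\qquad 1\le i+|\mu|\le k .
$$
By \eqref{eq:Gamma}, the $j$th derivatives of both $\Gamma$ and $\Gamma'$ are $O((h\lambda)^{-j})$. The chain rule now gives $\Gamma(\tau+\delta),\Gamma'(\tau+\delta)\in\cS(1)$, which proves \eqref{eq:Omega}.

\emph{Step 4: convexity and smoothness.} By \eqref{eq:Omega} and $\lambda\ge h$, on the support of $\chi_1$ we have
$$
|\partial_e^2\Omega|\ls\frac\varepsilon\lambda\Big(\frac{(\partial_e\tau)^2}{h^2\lambda^2}+\frac{|e|^2}{h^2}\Big)\le c_*\big(\Gamma''(\tau)(\partial_e\tau)^2+|e|^2\big).
$$
Choose $c_*$ much smaller than $c_1$. Then \eqref{eq:reserve} shows that $\partial_e^2\|z\|_\psi\ge0$ for $|z|=1$ and $e\perp z$. Thus $\|\cdot\|_0$ and $\|\cdot\|_\psi$ are even, homogeneous, and convex. They are within a factor $2$ of $|\cdot|$, and so they are norms.

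Finally, \eqref{eq:Gamma} and \eqref{eq:Omega} give
$$
|D^j(\Gamma\circ\hat\tau)|+|D^j\Omega|\ls h^{2(\kappa-j)},\qquad 1\le j\le k .
$$
If $\kappa=1$, there is nothing more to prove. Otherwise let $j=\lceil\kappa\rceil-1$. The derivatives of order up to $j$ are bounded. At two points a distance $t$ apart, those of order $j$ differ by at most a constant times
$$
\min\big(h^{2(\kappa-j)},\,t\,h^{2(\kappa-j-1)}\big)\le t^{\kappa-j}.
$$
So the norms are bounded in $C^\kappa$ on the shell, and hence are uniformly $\kappa$-smooth.
\qed

\subsection{The Upper Bounds}

Fix nodes $g_1,\dots,g_J\in B_{1/2}$ that are unisolvent for polynomials of degree at most $k^2$. Choose $\delta_0\in(0,1/2)$ so small that the balls of radius $\delta_0$ about them are disjoint, and that any choice of one point from each ball is unisolvent, with uniformly bounded Lagrange polynomials on $B_1$. Let $r$ be small, and let $0<\eta\le\delta_0r/(6\Lambda)$. The rule is as follows.
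\begin{enumerate}
\item Round the distances to multiples of $\eta$. Select any $\XX'\in\fX$ and an $\eta$-dense family $y'_0,\dots,y'_{n-1}\in\XX'$ whose distances are within $\eta$ of the rounded ones. There are only countably many rounded matrices, so this raises no question of measurability.
\item Let $\phi'$ be the chart at $y_0'$, and put $a_j=(\phi')^{-1}(y_j')$ when this is defined. Form as many disjoint $J$-tuples of labeled indices as possible, each having one index $j$ with $|a_j/r-g_l|\le\delta_0$ for every $l$.
\item For each tuple, interpolate the labels at the points $a_j$ by a polynomial of degree at most $k^2$. Average the values of these polynomials at $0$, and truncate the result to $[-\Lambda,\Lambda]$.
\end{enumerate}
If the selection is impossible, or no tuple exists, the output is $0$.

\begin{lemma}\label{lem:rule}
Suppose that $y_0,\dots,y_{n-1}$ are $\eta$-dense in $\XX$, and that every ball of radius $\delta_0r/(2\Lambda)$ contains at least $m_0\ge1$ labeled points. Then, conditionally on the points,
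$$
\EE|\hat f-f(y_0)|^2\ls(r^{s_*}+\eta)^2+1/m_0 .
$$
The last term is absent if the labels are exact.
\end{lemma}

\begin{proof}
The selection is possible, since the true configuration is a candidate. The distances among the $y_j'$ differ from those among the $y_j$ by at most $2\eta$. Define $\Psi(x')=y_j$, where $j$ is the least index minimizing $\rho'(x',y_j')$. This map changes distances by at most $4\eta$. Moreover, $\Psi y_0'=y_0$ and $\rho(\Psi y_j',y_j)\le2\eta$.

Let $\phi$ be the chart at $y_0$, and let $P$ be given by Theorem~\ref{theo:rigid}. If $|a_j|\le r$, then $b_j=\phi^{-1}(y_j)$ satisfies $|b_j|\ls r$ and $|b_j-P(a_j)|\ls r^\beta+\eta$. Let $T$ be the Taylor polynomial of $f\circ\phi$ at $0$ of degree less than $s_*$. Its coefficients are bounded, so
$$
f(y_j)=T(b_j)+O(r^{s_*})=(T\circ P)(a_j)+O(r^{s_*}+\eta).
$$
This includes $j=0$, for which $a_0=0$. The polynomial $T\circ P$ has degree at most $k^2$. Hence each tuple estimates $f(y_0)$ with bias $O(r^{s_*}+\eta)$ and variance $O(1)$.

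It remains to count the tuples. If $y_j$ lies within $\delta_0r/(2\Lambda)$ of $\Psi\phi'(rg_l)$, then
$$
\rho'(y_j',\phi'(rg_l))\le\delta_0r/(2\Lambda)+3\eta\le\delta_0r/\Lambda .
$$
So $a_j$ is defined, and $|a_j-rg_l|\le\delta_0r$. There are therefore at least $m_0$ tuples, and their noises are independent. Truncation does not increase the error.
\end{proof}

\noindent{\sc Proof of Theorem~\ref{theo:exact}(a).}
If $h$ is small, apply Lemma~\ref{lem:rule} with $r=6\Lambda h/\delta_0$. Otherwise the output $0$ suffices.
\qed

\noindent{\sc Proof of the upper bound in Theorem~\ref{theo:minimax}.}
We may assume that $M$ is large. Take $r=M^{-1/(2s_*+q)}$ and $\eta=(A\log n/n)^{1/q}$, where $A$ is a large constant. Then $\eta/r\to0$ as $M\to\infty$, uniformly in $n>M$.

Since $\nu$ is regular, $\XX$ has a $t$-dense subset with $O(t^{-q})$ points for every $t\le1$. A union bound shows that the sample is $\eta$-dense except with probability $O(n^{-2})$. With Chernoff's inequality, it also shows that we may take $m_0\gs Mr^q=r^{-2s_*}$, except with probability $O(r^{-q}e^{-cMr^q})=O(1/M)$. On the exceptional events, the error is at most $2\Lambda$. Lemma~\ref{lem:rule} completes the proof.
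\qed

\subsection{The Lower Bounds}

Let $\MM\subset\RR^{q+1}$ be the boundary of a $C^\infty$ convex body, such that $\MM$ meets the unit ball exactly in the flat disc $\{|x|\le1,\ x_{q+1}=0\}$. Let $\nu_0$ be its normalized surface measure. We apply Theorem~\ref{theo:flex} with $\MM$ contained in the ball of radius $R$. We identify $\MM$ with $\Theta(\MM)$, and write $\rho_0$ and $\rho_\psi$ for the resulting distances. With a fixed system of smooth charts, all these spaces belong to $\fX$ once $\Lambda$ is large.

For small $h$, choose $I\sim h^{-q}$ disjoint balls of radius $h$ inside the unit ball, with centers $p_i$ on the flat disc. Fix a $C^\infty$ function $b$ that equals $1$ on $[0,1/2]$ and $0$ on $[3/4,\infty)$. Put $b_i(x)=b(|x-p_i|/h)$ and $\varepsilon=c\,h^{s_*}$, with $c$ small. For each $\omega\in\{0,1\}^I$ we construct a model, together with an isometry onto $(\MM,\rho_0)$. This isometry carries the sampling measure to $\nu_0$ and the target function to a function $g_\omega$.

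If $s<\beta$, the space is $(\MM,\rho_0)$ itself, the measure is $\nu_0$, and the target is $g_\omega=\varepsilon\sum_i\omega_ib_i$.

If $s\ge\beta$, let $\psi_\omega$ be the identity except on the balls with $\omega_i=1$. On such a ball, set
$$
\psi_\omega(x)=\begin{cases}x+\varepsilon b_i(x)e_1,&q=1,\\ p_i+\mathsf R\big(\varepsilon b_i(x)/h\big)(x-p_i),&q\ge2,\end{cases}
$$
where $\mathsf R(\vartheta)$ rotates the first two coordinates through the angle $\vartheta$. For small $c$, this is a diffeomorphism that satisfies \eqref{eq:psismall} and maps each ball, as well as $\MM$, onto itself. If $q\ge2$, it also preserves $\nu_0$. The model is the space $(\MM,\rho_{\psi_\omega})$, with the regular measure $(\psi_\omega^{-1})_*\nu_0$ and the target $f(x)=x_1$. By \eqref{eq:flex}, $\psi_\omega$ is an isometry onto $(\MM,\rho_0)$, and $g_\omega=f\circ\psi_\omega^{-1}$.

In both cases the target belongs to $W_s$ for large $\Lambda$. Changing $\omega_i$ changes $g_\omega$ only on the $i$th ball. The change is $O(\varepsilon)$, and is $\gs\varepsilon$ on a set $A_i$ that does not depend on $\omega$ and has $\nu_0(A_i)\gs h^q$. For the rotation, this follows by considering the points with $|x-p_i|\le h/2$ and $|(x-p_i)_2|\ge h/4$, whose first coordinates move by $\gs\varepsilon$.

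\medskip
\noindent{\sc Proof of the lower bound in Theorem~\ref{theo:minimax}.}
Let $x_j$ be the image of $y_j$ in $(\MM,\rho_0)$. In every model, the $x_j$ are independent with law $\nu_0$, and the distance matrix is $[\rho_0(x_i,x_j)]$. The labels are $g_\omega(x_j)+\epsilon_j$, and the quantity to be estimated is $g_\omega(x_0)$. We may therefore give the rule all the $x_j$.

Take $h$ to be a small constant times $M^{-1/(2s_*+q)}$. If $\omega$ and $\omega'$ differ only in the $i$th place, then, given $x_0$, the Kullback--Leibler divergence between the laws of the remaining observations is
$$
\frac M2\int(g_\omega-g_{\omega'})^2d\nu_0\ls M\varepsilon^2h^q\ls1,
$$
whatever the value of $n$. So the two error probabilities of any test between these laws have a sum bounded below \cite[Chapter~2]{tsybakov}. For $x_0\in A_i$, the conditional squared error, averaged over $\omega$ and $\omega'$, is therefore $\gs\varepsilon^2$. Averaging over all $\omega$ and summing over $i$ gives
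$$
\mathcal R(M,n)\gs Ih^q\varepsilon^2\sim M^{-2s_*/(2s_*+q)} .
$$
\qed

\noindent{\sc Proof of Theorem~\ref{theo:exact}(b).}
Take $h\sim M^{-1/q}$ so small that $I>M$, and let $Z=(\MM,\rho_0)$. Some ball contains none of the $M$ points. Compare the model $\omega=0$ with the model in which only that ball has $\omega_i=1$.
\qed

\noindent{\sc Proof of Corollary~\ref{cor:gap}.}
Each of the normed spaces used above embeds linearly and isometrically in $\ell^\infty$, by means of a dense sequence in its dual unit sphere. This proves the first assertion.

For the second, rescale all the models by a common constant so that their diameters are at most $1$. For $\vartheta\in\ell^\infty$, let $\Pi_\vartheta$ be the projection on $\ell^2=\bigoplus_i\RR^2$ whose $i$th block projects onto the line at angle $\vartheta_i$. The map $\vartheta\mapsto\Pi_\vartheta$ has bounded derivatives of every order, and
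$$
\|\Pi_\vartheta-\Pi_{\vartheta'}\|_{\mathrm{op}}=\sin\|\vartheta-\vartheta'\|_\infty\qquad\text{if }\|\vartheta-\vartheta'\|_\infty\le1 .
$$
The images of the models therefore belong to $\fX$ for a larger $\Lambda$. Their distances are a fixed function of the previous ones, so the two preceding proofs apply unchanged.
\qed

\section{Conclusions}

The direct kernel method works with the geodesic distance of any ambient Riemannian manifold, and it does not saturate. For distances that come from a norm, the smoothness of the norm sets an exact limit on what any distance based method can achieve. A $C^\kappa$ norm reveals $2\kappa+1$ derivatives, and an arbitrary norm reveals three.

Some questions remain open. The rule attaining this order searches for a manifold consistent with the distances, and we do not claim that it is computationally efficient. When $s_*(q-2)\ge q$, our bounds match only with additional unlabeled points, and we do not know whether these are necessary. Finally, the order $2\kappa+1$ is sharp for the class of $\kappa$-smooth norms, and order three is sharp for $\ell^\infty$ and the gap metric. Particular norms, such as those of $\ell^1$ or of the earth mover's distance, may reveal more.

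\end{document}
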